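# Tight Risk Bounds on MDL Estimators with Uninflated Code Length for Gaussian Regression, with Application to Simple ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barron and Cover's theory bounds the risk of a minimum description length (MDL) estimator by the per-sample redundancy $R$ of its code, provided that the parameter description length is multiplied by a factor $\alpha>1$. For i.i.d. data, we analyse the case $\alpha=1$, in which the estimator selects the shortest description itself. For regression with Gaussian noise of known variance $\sigma^2$, we show that every two-stage code for every model has mean squared error at most $\sigma^2(2\sqrt R+4R)$ at the sample points. If the code does not depend on the inputs, the same bound holds for a smoothly truncated squared error at a new input. The constant 2 is optimal when $(\log n)/n\ll R\ll1$, and there are fixed codes for which $\alpha=1$ halves the exponent of convergence. These results also hold for Bayes posteriors. The upper bounds extend to penalized least squares without quantization, with a larger constant at a new input. For non-atomic inputs and compact families of output distributions satisfying mild regularity conditions, we show that $R\to0$ guarantees consistency if and only if no member of the family is a mixture of the others. For bounded densities, averaging the estimates over half-samples restores the order $R+1/n$ in integrated squared error. Finally, we apply the results to two-layer ReLU networks.

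**Index Terms.** Minimum Description Length Principle, Two-Stage Code, Bayes Posterior, Neural Network, Fisher Information Matrix.

## I. Introduction

The MDL principle is an attractive starting point for a theory of deep learning, because it measures a network by its description length and not by its number of weights. Takeishi and Takeuchi [1] used it to obtain a risk bound for two-layer ReLU networks that does not depend on the width. Their tool is the theorem of Barron and Cover [2], [3], by which the risk is at most the per-sample redundancy $R$ of a two-stage code.

That theorem, however, does not concern the shortest description. It concerns the minimizer of $-\log p_v(y^n|x^n)+\alpha L(v)$ with $\alpha>1$, and it becomes vacuous as $\alpha\to1$. It is remarked in [1] that the factor is inserted because the argument gives no useful bound without it. Bayesian statistics has the same gap: prior mass near the truth is enough to control a tempered posterior, whereas standard theorems for the actual posterior also restrict the size of the model.

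In this paper, we determine what a short description guarantees when $\alpha=1$.

1. For any model and any input-independent code, the *mean* of the estimated density is within Kullback–Leibler (KL) divergence $R$ of the truth. For a constant regression function and non-atomic inputs, under an envelope condition, this constraint gives the exact asymptotic worst-case risk for every bounded loss (Theorems 1 and 2). It leads to a necessary and sufficient condition for consistency in compact output families (Corollary 1).
2. For Gaussian regression with known variance, the worst-case normalized risk is $(2+o(1))\sqrt R$ when $(\log n)/n\ll R\ll 1$. The loss is squared error at the sample points, or truncated squared error at a new input (Theorems 3 and 4). Thus the factor $\alpha$ is not needed for consistency, but it is needed for the rate.
3. For bounded densities, the average of the $\alpha=1$ estimates over half-samples has integrated squared error $O(R+1/n)$. This holds even where the individual estimates are inconsistent (Theorem 5).

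We first treat general models (Section II) and Gaussian regression (Section III). We then analyse averaging (Section IV) and simple ReLU networks (Section V).

### A. Related Works

The closest work is Zhang [4]. For $\alpha=1$ in density estimation, he showed that a short code for the truth gives no Hellinger risk bound by itself, and he proved such bounds under additional entropy conditions. He also quantified the weak consistency known from [2], by bounding the error in the mean of a fixed bounded test function. With a suitable test function, that bound gives part 2) of our Theorem 3 for a fixed truncation level, up to a constant and with the index of resolvability in place of $R$. We have not seen this consequence stated. The optimal constant, the matching lower bounds, the criterion for consistency, the unquantized case and the result on averaging do not follow from it.

Poland and Hutter [5] treated $\alpha=1$ with the truth in a fixed countable list, and obtained cumulative bounds exponential in its code length. Brinda and Klusowski [6] allow arbitrary penalties at the price of additional terms. Unquantized estimators were studied in [7], [8] under a separate condition called risk validity, and in [9] through a complexity that depends on the true distribution.

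For Bayes posteriors, weak consistency is due to Schwartz [10], and examples of inconsistency are in [11], [12]. Rates have been obtained with entropy conditions [13] or by tempering [4], [14]. For classification with zero-one loss, overfitting of two-stage codes was found by Grünwald and Langford [15] and quantified by Zhu and Srebro [16].

We borrow several techniques. The use of many independent features as competing hypotheses comes from [15]. Lemma 1 is an elementary form of the argument behind the Poisson functional representation [17]. Theorem 1 adapts the chain-rule argument for Bayes predictors [18], and Appendix B uses the supersample method of [19]. Averaging over subsamples [20] has been analysed through Hoeffding's decomposition [21] in, for example, [22].

## II. MDL Estimator and its Statistical Risk

Let $z_t=(x_t,y_t)$, $t=1,\dots,n$, be i.i.d., where $x_t\sim P_X$ and $y_t$ has conditional density $p^*(y|x)$ with respect to a $\sigma$-finite measure $\nu$. The model $\{p_v(y|x):v\in V\}$ need not contain $p^*$. All spaces are standard Borel, all functions are jointly measurable, and the unit is the nat. For conditional densities, $D_{KL}$ includes the average over $P_X$.

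We consider three estimators $\hat v$, each with a coding density $q(y^n|x^n)$. None has an inflation factor.

- **(M) Two-stage MDL.** The set $V$ is countable and $\sum_ve^{-L(v)}\le1$. The estimator minimizes $-\log p_v(y^n|x^n)+L(v)$, with ties broken by a fixed ordering. We put $q=p_{\hat v}e^{-L(\hat v)}$.
- **(B) Bayes.** For a prior $\pi$, the estimator is a draw from the posterior, and $q=\int p_v\,d\pi(v)$.
- **(P) Penalized likelihood.** The set $V$ is not quantized, and $\hat v$ minimizes $-\log p_v(y^n|x^n)+\mathrm{pen}(v)$ for a penalty $\mathrm{pen}\ge0$. Put
$$\Gamma(x^n)=\log\int\sup_v p_v(y^n|x^n)e^{-\mathrm{pen}(v)}d\nu^n,\qquad L(v)=\mathrm{pen}(v)+\Gamma(x^n).$$
Then $q=p_{\hat v}e^{-L(\hat v)}$ is the normalized maximum likelihood code with luckiness [3]. We assume that a measurable minimizer exists and that $\mathbb E|\Gamma|<\infty$.

The code in (M), the prior and the penalty may depend on $n$ but not on the data. The per-sample redundancy, which we assume to be finite, is
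$$R=\frac1n\mathbb E\log\frac{p^*(y^n|x^n)}{q(y^n|x^n)}.$$
For (M), and for (B) with $\pi\propto e^{-L}$, it is at most the index of resolvability $\inf_v\{D_{KL}(p^*\|p_v)+L(v)/n\}$.

Let $d_{1/2}(p^*,p)=-2\log\mathbb E\sqrt{p(y|x)/p^*(y|x)}$ be the Rényi divergence of order $1/2$. For a two-stage code and *any* estimator with values in $V$, Barron and Cover's argument gives
$$n\,\mathbb E\,d_{1/2}(p^*,p_{\hat v})\le\mathbb E\Bigl[\log\frac{p^*(y^n|x^n)}{p_{\hat v}(y^n|x^n)}+2L(\hat v)\Bigr].\tag{1}$$
Indeed, $\sum_v e^{-L(v)+nd_{1/2}(p^*,p_v)/2}\sqrt{p_v/p^*}$ has mean at most one, and (1) follows by keeping the term $v=\hat v$ and using Jensen's inequality. We will also use the variational inequality
$$\mathbb E_Ph\le D_{KL}(P\|Q)+\log\mathbb E_Qe^h.\tag{2}$$

### A. An Inequality for $\alpha=1$

Let $\bar p_t(y|x)=\mathbb E[p_{\hat v}(y|x)\mid z_1,\dots,z_t]$. In particular, $\bar p_0$ is the mean of the estimated density.

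**Theorem 1.** *For (M) and (B),*
$$D_{KL}(p^*\|\bar p_0)\le\frac1n\sum_{t=0}^{n-1}\mathbb E\,D_{KL}(p^*\|\bar p_t)\le R.\tag{3}$$

The proof is in Appendix A. The theorem controls the bias of the estimator. We next ask how much fluctuation it leaves possible.

### B. Worst-Case Risk

Let $\{g_u:u\in U\}$ be a family of densities of $y$. A hypothesis is now a map $f$ from inputs to $U$, with $p_f(y|x)=g_{f(x)}(y)$. The truth is $f^*$ and the estimate is $\hat f$. For a distribution $\rho$ on $U$, write $g_\rho=\int g_u\,d\rho(u)$. An unindexed $x$ denotes a new input, independent of the data and of the estimator.

**Assumption 1.** *$P_X$ has no atoms, and there is a function $\bar g$ such that $g_u\le\bar g$ and $\int g_u\log(\bar g/g_u)\,d\nu<\infty$ for every $u$.*

The second condition holds whenever the family has an integrable envelope.

**Theorem 2.** *Suppose that Assumption 1 holds and $f^*\equiv u^*$. For a loss $\ell:U\to[0,1]$ and $\epsilon>0$, let $\Phi_n(\epsilon)$ be the supremum of $\mathbb E\,\ell(\hat f(x))$ over all two-stage codes with $R\le\epsilon$, where $\hat f$ is given by (M). Define*
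$$\Phi(\epsilon)=\sup\Bigl\{\int\ell\,d\rho:\ D_{KL}(g_{u^*}\|g_\rho)\le\epsilon\Bigr\}.$$
*Then $\Phi_n(\epsilon)\le\Phi(\epsilon)$ for every $n$, and $\Phi_n(\epsilon)\to\Phi(\epsilon)$. The limit is approached by codes that contain $f^*$ with length $n\epsilon$. The same holds for priors and (B).*

**Corollary 1.** *Suppose that Assumption 1 holds, $U$ is a compact metric space, and $u\mapsto g_u$ is injective and continuous into $L^1(\nu)$. For each of (M) and (B), the following are equivalent.*

1. *For every $f^*$ and every sequence of codes or priors with $R\to0$, we have $\mathbb E\,\mathrm{dist}(\hat f(x),f^*(x))\to0$.*
2. *The equation $g_u=g_\rho$ holds only if $\rho$ is the point mass at $u$.*

*If 2) fails, the estimator can be inconsistent although $f^*$ has code length $3\log n$.*

*Remark 1:* Location families satisfy 2), as is seen from characteristic functions near zero. So do Poisson families, and binomial families with at least two trials, since proper mixing increases the variance at a given mean. A Bernoulli family on an interval violates 2). So does the Gaussian family with both mean and variance unknown: $N(0,1)=\mathbb E\,N(B_\tau,1-\tau)$, where the Brownian motion $B$ is stopped at time $1/2$ or on reaching $\pm1$, whichever is first.

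### C. Design of Two-Stage Code

All our lower bounds use a list of wrong hypotheses, which we call *decoys*. The $k$-th has length
$$L_0(k)=\log k+2\log(1+\log k)+\log4 .$$
Comparison with an integral gives $\sum_{k\ge1}e^{-L_0(k)}\le1/2$. The next lemma shows that the best member of a random list compresses almost as well as the mixture from which the list is drawn.

**Lemma 1.** *Let $\Lambda_1,\Lambda_2,\dots$ be i.i.d. with $0\le\Lambda_k\le A$ and $\mathbb E\Lambda_k=1$. For $s\ge1$, with probability at least $1-e^{1-s}$, some $k\le sA$ satisfies*
$$L_0(k)-\log\Lambda_k\le\log(4s)+2\log(1+\log(sA)).$$

*Proof:* The probability that $s\Lambda_k\le k$ for all $k$ is at most
$$\exp\Bigl(-\sum_{k\ge1}\Pr(s\Lambda_1>k)\Bigr)\le\exp(1-s\,\mathbb E\Lambda_1).$$
Any $k$ with $s\Lambda_k>k$ has both required properties. ∎

We call $e^{-L(v)}p_v(y^n|x^n)/p^*(y^n|x^n)$ the *weight* of $v$. Estimator (M) selects the heaviest hypothesis, and (B) with $\pi\propto e^{-L}$ samples in proportion to weight. Hence, if the total weight of a set divided by the largest weight tends to zero in probability, both estimators avoid that set with probability tending to one.

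### D. Proof of Theorem 2 and Corollary 1

Let $\rho$ be the distribution of $\hat f(x)$. Then $g_\rho=\mathbb E\,\bar p_0(\cdot|x)$, so convexity and (3) give $D_{KL}(g_{u^*}\|g_\rho)\le R$. This proves $\Phi_n\le\Phi$.

Conversely, take $\rho$ with $D_{KL}(g_{u^*}\|g_\rho)<\epsilon$. The strict inequality does not change the supremum, because we may mix in a small point mass at $u^*$. Since $P_X$ has no atoms, there are maps $f_1,f_2,\dots$ such that $f_1(x),f_2(x),\dots$ are i.i.d. with distribution $\rho$. Give $f_k$ length $L_0(k)$, and give $f^*$ length $n\epsilon$. For large $n$, this is a two-stage code with $R\le\epsilon$.

As $f^*$ is constant, $y^n$ is independent of $x^n$. Given $y^n$, the variables
$$\Lambda_k=\prod_{t=1}^n\frac{g_{f_k(x_t)}(y_t)}{g_\rho(y_t)}$$
are therefore i.i.d. with mean one. They are bounded by $A=\prod_t\bar g(y_t)/g_\rho(y_t)$, and $\log A=O_P(n)$ by Assumption 1. Apply Lemma 1 with $s=\log n$. With probability tending to one, some decoy has weight at least
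$$n^{-5/2}\prod_{t=1}^n\frac{g_\rho(y_t)}{g_{u^*}(y_t)}.\tag{4}$$
By the law of large numbers, the weight $e^{-n\epsilon}$ of $f^*$ is negligible in comparison. A decoy is thus selected with probability tending to one. Every decoy has expected loss exactly $\int\ell\,d\rho$ at a new input, which proves Theorem 2.

If $g_{u^*}=g_\rho$ for some $\rho$ other than the point mass at $u^*$, then (4) equals $n^{-5/2}$. The decoys then win even when $f^*$ has length $3\log n$, so 1) of the corollary fails.

Now assume 2). The pairs $(u,\rho)$ form a compact set under weak convergence. Both $\int\mathrm{dist}(u,\cdot)\,d\rho$ and $\|g_u-g_\rho\|_1$ are continuous on this set. Hence, for each $\eta>0$, there is $\kappa>0$ such that the second quantity is at least $\kappa$ whenever the first is at least $\eta$.

For fixed $x$, we have $\bar p_0(\cdot|x)=g_{\rho_x}$, where $\rho_x$ is the distribution of $\hat f(x)$. By (3) and the inequalities of Pinsker and Markov,
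$$\mathbb E\,\mathrm{dist}(\hat f(x),f^*(x))\le\eta+2R\,\mathrm{diam}(U)/\kappa^2 .$$
This proves 1). ∎

## III. Gaussian Regression Model

Let $y_t=f^*(x_t)+\sigma\xi_t$, where $\xi_t\sim N(0,1)$ is independent of $x_t$ and $\sigma$ is known. The model is $p_v(y|x)=N(y|f_v(x),\sigma^2)$, with arbitrary functions $f_v$. Define the normalized error and a smoothly truncated square by
$$\Delta(x)=\frac{f_{\hat v}(x)-f^*(x)}{\sigma},\qquad \ell_T(s)=T(1-e^{-s^2/T}).$$
The function $\ell_T(s)$ increases to $s^2$ as $T\to\infty$.

### A. Risk Bound for Gaussian Regression

**Theorem 3.** *The following hold for every $n$, $P_X$, $f^*$ and model.*

1. *For (M), (B) and (P), $\ \frac1n\sum_t\mathbb E\,\Delta(x_t)^2\le2\sqrt R+4R$.*
2. *For (M) and (B), $\ \mathbb E\,\ell_T(\Delta(x))\le2\sqrt R+4R$ whenever $0<T\le2+R^{-1/2}$.*
3. *For (M), $\ \mathbb E\,d_{1/2}(p^*,p_{\hat v})\le2\sqrt R+2R$.*
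4. *For (P), $\ \mathbb E\min\{\Delta(x)^2,1\}\le110\sqrt R$.*

The square root is necessary already for linear regression.

**Theorem 4.** *Let the features $X_0,X_1,\dots$ be independent uniform signs. Let $f_v=Xv^T$ with $\|v\|\le1$, $\sigma=1$ and $v^*=0$. The following hold for (M), and for (B) with $\pi\propto e^{-L}$.*

1. *Let $\epsilon_n\to0$ and $n\epsilon_n/\log n\to\infty$. There are finite two-stage codes with $L(v^*)=n\epsilon_n$, and hence $R\le\epsilon_n$, such that with probability tending to one, $\Delta^2=(2-o(1))\sqrt{\epsilon_n}$ at every input.*
2. *For each $\gamma\in(0,1)$, there are $c_\gamma>0$ and a two-stage code independent of $n$, with index of resolvability $O(n^{-\gamma})$, such that with probability tending to one, $\Delta^2\ge c_\gamma n^{-\gamma/2}$ at every input.*

*Remark 2:* Part 1) shows that the leading constant in parts 1) and 2) of Theorem 3 is optimal. For the code in part 2), every fixed $\alpha>1$ gives risk $O(n^{-\gamma})$ by Barron and Cover's theorem, while $\alpha=1$ gives the order $n^{-\gamma/2}$.

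*Remark 3:* Suppose that a prior gives mass at least $e^{-n\delta_n^2}$ to $\{v:\mathbb E(f_v-f^*)^2\le\sigma^2\delta_n^2\}$, where $\delta_n\to0$. Restricting the mixture to this set and using Jensen's inequality gives $R\le3\delta_n^2/2$. The untempered posterior therefore contracts at rate $\sqrt{\delta_n}$ in the empirical $L^2$ norm, without any entropy condition. By Theorem 4, this rate cannot be improved in general.

*Remark 4:* Part 1) of Theorem 3 is proved conditionally on $x^n$. It therefore also holds for fixed designs, and for codes and penalties that depend on the inputs.

### B. Proof of Theorem 3

The idea is to pass the code through a channel. The result is another code, which cannot beat the true distribution on average.

Fix $x^n$ and use $\xi=(\xi_t)$ as the coordinate for the outputs. Then $p^*$ is the standard Gaussian density $\phi(\xi)$, and $p_v(\xi)=\phi(\xi-\boldsymbol\Delta_v)$, where $\boldsymbol\Delta_v=((f_v(x_t)-f^*(x_t))/\sigma)_t$. Write $\boldsymbol\Delta=\boldsymbol\Delta_{\hat v}$.

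**Lemma 2.** *Consider a channel on $\mathbb R^n$ that either has a transition density or is an invertible linear map. It may depend on $x^n$ but not on $v$. Let $p_v'$ be its output density for input $p_v$. Then, for (M), (B) and (P),*
$$\mathbb E\log\frac{p'_{\hat v}(\xi)}{p_{\hat v}(\xi)}\le nR .$$

*Proof:* Let $q'$ be the image of $q$, so that $\int q'\le1$. For (M) and (P), the inequality $q\ge p_ve^{-L(v)}$ holds everywhere, and hence so does $q'\ge p'_ve^{-L(v)}$. Thus $qp'_{\hat v}/p_{\hat v}\le q'$. For (B), the posterior mean of $qp'_{\hat v}/p_{\hat v}$ equals $q'$. In all cases $\mathbb E[(q/p^*)(p'_{\hat v}/p_{\hat v})]\le1$, and Jensen's inequality gives the claim. ∎

Below we assume $R>0$. For $R=0$, let the parameters $\tau$ and $\theta$ tend to zero.

*Part 1).* For $\tau>0$, put $s=1/(1+\tau)$. Use the channel $\xi\mapsto s\xi+\sqrt{s(1-s)}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then $p_v'=N(s\boldsymbol\Delta_v,sI)$. The cross terms in the log-ratio cancel:
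$$\log\frac{p_v'(\xi)}{p_v(\xi)}=\frac n2\log(1+\tau)-\frac\tau2\|\xi\|^2+\frac{\tau}{2(1+\tau)}\|\boldsymbol\Delta_v\|^2 .$$
Lemma 2 and $\tau-\log(1+\tau)\le\tau^2/2$ give
$$\frac1n\mathbb E\|\boldsymbol\Delta\|^2\le\frac{2(1+\tau)}{\tau}\Bigl(R+\frac{\tau^2}4\Bigr).$$
Take $\tau=2\sqrt R$.

*Part 2).* Apply (2) to the joint distributions given by $p^*$ and $\bar p_0$, with $h=-\tau(y-f^*(x))^2/(2\sigma^2)$. A Gaussian integration and (3) give
$$-\log\mathbb E\exp\Bigl(-\frac{\tau\Delta(x)^2}{2(1+\tau)}\Bigr)\le R+\frac{\tau-\log(1+\tau)}2\le R+\frac{\tau^2}4 .$$
With $\tau=2\sqrt R$ and $T=2+R^{-1/2}$, this reads $-\log\mathbb Ee^{-\Delta(x)^2/T}\le2R$. Since $1-w\le-\log w$, we get $\mathbb E\,\ell_T(\Delta(x))\le2RT=2\sqrt R+4R$. Smaller $T$ follow by monotonicity.

For the remaining parts, we bound the correlation between the estimate and the noise.

**Lemma 3.** *Let $\Pi=\Pi(x^n)$ be an orthogonal projection on $\mathbb R^n$ of rank at most $D$. Then $\mathbb E\langle\xi,\Pi\boldsymbol\Delta\rangle\le2\sqrt{DnR}$.*

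*Proof:* For $\theta>0$, use the map $\xi\mapsto(I-\Pi)\xi+\Pi\xi/(1+\theta)$. Then
$$\log\frac{p_v'(\xi)}{p_v(\xi)}=\mathrm{rank}(\Pi)\log(1+\theta)-\Bigl(\theta+\frac{\theta^2}2\Bigr)\|\Pi\xi\|^2+\theta\langle\xi,\Pi\boldsymbol\Delta_v\rangle .$$
At $v=\hat v$, all terms are integrable by part 1). Lemma 2 gives $\theta\,\mathbb E\langle\xi,\Pi\boldsymbol\Delta\rangle\le nR+D\theta^2$. Take $\theta=\sqrt{nR/D}$. ∎

*Part 3).* For (M) and (P), we have $\log(p^*/q)=\|\boldsymbol\Delta\|^2/2-\langle\xi,\boldsymbol\Delta\rangle+L(\hat v)$. Lemma 3 with $\Pi=I$ therefore gives
$$\mathbb EL(\hat v)+\tfrac12\mathbb E\|\boldsymbol\Delta\|^2=nR+\mathbb E\langle\xi,\boldsymbol\Delta\rangle\le n(R+2\sqrt R).\tag{5}$$
For (M), the right side of (1) equals $nR+\mathbb EL(\hat v)$. Hence
$$\mathbb E\,d_{1/2}(p^*,p_{\hat v})\le2R+\frac1n\mathbb E\langle\xi,\boldsymbol\Delta\rangle\le2R+2\sqrt R.\tag{6}$$

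*Part 4)* is derived from (5) in Appendix B. ∎

### C. Proof of Theorem 4

A decoy at distance $a$ from the truth costs $na^2/2$ nats on average. The best of many such decoys costs only about $na^4/4$, including the description of its index. We state this with a variable amplitude, which is needed in Section V.

**Lemma 4.** *Let $f^*=0$. Let $s_1(x),s_2(x),\dots$ be independent uniform signs under $P_X$, independent of a function $b(x)$ with $\mathbb Eb^8<\infty$. Put $f_k=\sigma a\,b\,s_k$, where $a=a_n\in(0,1]$. Then, with probability tending to one,*
$$\min_{k\le n2^n}\Bigl\{\log\frac{p^*(y^n|x^n)}{p_{f_k}(y^n|x^n)}+L_0(k)\Bigr\}\le\frac{na^4\,\mathbb Eb^4}{4}+O_P\bigl(\sqrt{na^4}+\log n\bigr).$$

*Proof:* Write $b_t=b(x_t)$. Given all $(b_t,\xi_t)$, the variables
$$\Lambda_k=\prod_t\frac{\exp(ab_t\xi_ts_k(x_t))}{\cosh(ab_t\xi_t)}$$
are i.i.d., have mean one and are at most $2^n$. Since $\log\cosh w\ge w^2/2-w^4/12$,
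$$\log\frac{p^*}{p_{f_k}}+\log\Lambda_k=\sum_t\Bigl(\frac{a^2b_t^2}2-\log\cosh(ab_t\xi_t)\Bigr)\le\sum_t\Bigl(\frac{a^2b_t^2(1-\xi_t^2)}2+\frac{a^4b_t^4\xi_t^4}{12}\Bigr).$$
The last sum has mean $na^4\,\mathbb Eb^4/4$ and variance $O(na^4)$. Apply Chebyshev's inequality, and Lemma 1 with $s=n$. ∎

*Part 1).* Put $\eta_n=(\log n/(n\epsilon_n))^{1/3}$ and $a^4=4(1-\eta_n)\epsilon_n$. Give the truth length $n\epsilon_n$, and give $aX_k$ length $L_0(k)$ for $1\le k\le n2^n$.

We have $\eta_n\to0$, and $\eta_nn\epsilon_n$ is of larger order than $\sqrt{n\epsilon_n}+\log n$. By Lemma 4 with $b=1$, the weight of the truth is negligible compared with that of the best decoy. Every decoy has $\Delta^2=a^2=(2-o(1))\sqrt{\epsilon_n}$.

*Part 2).* Put $\kappa=\gamma/(1-\gamma)$ and $a_j=j^{-\kappa/4}$. For $j,k\ge1$, the code contains

- the decoys $a_jX_k$, with length $j+L_0(k)$;
- the approximations $a_j^2X_0$, with length $2j$.

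The Kraft sum is at most $\sum_j(e^{-j}+e^{-2j})<1$. Let $c_j=na_j^4/4+j$ and $c=\min_jc_j$. Then $c$ has order $n^{1-\gamma}$, and the approximations show that the index of resolvability is at most $2c/n$.

Apply Lemma 4 at the minimizing $j$. With probability tending to one, some decoy has weight at least $e^{-1.1c}$. Two groups of hypotheses are negligible in comparison.

First, the negative log-weight of the $j$-th approximation is Gaussian with mean $2c_j$ and variance $na_j^4\le4c_j$. It falls below $1.5c_j$ with probability at most $e^{-c_j/32}$. Since $c_j\ge\max\{c,j\}$, these probabilities sum to $o(1)$. Outside these events, the approximations have total weight $O(ce^{-1.5c})$.

Second, the decoys with $j>2c$ have expected total weight at most $\sum_{j>2c}e^{-j}=O(e^{-2c})$.

Hence, with probability tending to one, the estimate is a decoy with $j\le2c$. It satisfies $\Delta^2\ge(2c)^{-\kappa/2}$, which has order $n^{-\gamma/2}$. ∎

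## IV. Averaging over Subsamples

We return to general models. The middle term of (3) says that the part of the error which can be predicted from a fraction of the data is small. We show that the rest is removed by averaging.

Suppose that $2n$ observations are available. For each subset $S$ of size $n$, let $\hat p_S$ be the density selected by (M) from $z_S$, or the posterior mean of $p_v$ in case (B). The same code or prior is used for all subsets, and $R$ is its redundancy at sample size $n$. Define
$$p_{\rm av}=\binom{2n}{n}^{-1}\sum_S\hat p_S .$$
In this section, $\|\cdot\|$ is the norm of $L^2(P_X\times\nu)$.

### A. Risk Bound for the Averaged Estimator

**Theorem 5.** *Suppose that $p^*(y|x)\le G$ and $p_v(y|x)\le G$ for all $v,x,y$. For (M) and (B),*
$$\mathbb E\|p_{\rm av}-p^*\|^2\le2G\,\frac{nR+1}{n+1}.$$

*Remark 5:* For classification, $\nu$ is counting measure, $G=1$, and the left side is the excess Brier score. For the Bernoulli codes of Corollary 1, the individual estimates are inconsistent, while their average has risk $O((\log n)/n)$. Averaging over only $K$ independently drawn subsets adds at most $2G/K$ to the bound.

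*Remark 6:* For Gaussian regression, $G=(2\pi\sigma^2)^{-1/2}$. Let $\tilde f(x)$ minimize the $L^2(\nu)$ distance between $N(u,\sigma^2)$ and $p_{\rm av}(\cdot|x)$ over $u$. This at most doubles the distance to $p^*(\cdot|x)$. The squared $L^2$ distance between $N(0,\sigma^2)$ and $N(\sigma s,\sigma^2)$ is $\ell_4(s)/(4\sigma\sqrt\pi)$. Therefore
$$\mathbb E\,\ell_4\bigl((\tilde f(x)-f^*(x))/\sigma\bigr)\le23\,(R+1/n),$$
with no boundedness condition on the regression functions.

### B. Proof of Theorem 5

The function $h(z^n)=\bar p_n-p^*$ is symmetric in the observations and takes values in a Hilbert space. It satisfies $\|h\|^2\le\|\bar p_n\|^2+\|p^*\|^2\le2G$.

Hoeffding's decomposition writes $h=\sum_{A\subset\{1,\dots,n\}}h_{|A|}(z_A)$, where each $h_k$ is symmetric and has mean zero in each of its arguments. Terms with different index sets are orthogonal. With $\eta_k=\mathbb E\|h_k\|^2$, we obtain
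$$\mathbb E\|\bar p_t-p^*\|^2=\sum_{k}\binom tk\eta_k .$$

A given $k$-element subset of the $2n$ observations lies in a fraction $\binom nk/\binom{2n}k$ of the sets $S$. This fraction is at most $2^{-k}\le1/(k+1)$. By orthogonality,
$$\mathbb E\|p_{\rm av}-p^*\|^2=\sum_{k=0}^n\frac{\binom nk^2}{\binom{2n}k}\eta_k\le\sum_{k=0}^n\frac{\binom nk}{k+1}\eta_k=\frac1{n+1}\sum_{t=0}^n\mathbb E\|\bar p_t-p^*\|^2 .$$
The last step uses $\sum_{t=0}^n\binom tk=\frac{n+1}{k+1}\binom nk$.

The second derivative of $w\log w$ is at least $1/G$ on $(0,G]$. Hence $\|\bar p_t-p^*\|^2\le2G\,D_{KL}(p^*\|\bar p_t)$. By (3), the terms with $t<n$ sum to at most $2GnR$. The term $t=n$ is at most $2G$. ∎

## V. Simple ReLU Networks

Consider the linear model $f_v(x)=X(x)v^T$ with $m$ square-integrable features and Gaussian noise as in Section III. Its Fisher information matrix is $J/\sigma^2$, where $J=\mathbb E[X^TX]$ has eigenvalues $\mu_1\ge\dots\ge\mu_m$. The simple ReLU network of [1] is the case $x\sim N(0,I_d)$ and $X=\varphi(xW)$, where $\varphi$ is the ReLU function and the first layer $W\in\mathbb R^{d\times m}$ is fixed.

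### A. Risk Bounds for Simple ReLU Networks

Under a norm constraint, a concentrated Fisher spectrum reduces the square-root term.

**Theorem 6.** *For every two-stage code on $\{v:\|v\|\le1\}$, every $f^*$ and every $1\le D\le m$, estimator (M) satisfies*
$$\mathbb E\,d_{1/2}(p^*,p_{\hat v})\le2R+2\sqrt{\frac{DR}n}+\sqrt{\frac{\sum_{i>D}\mu_i}{n\sigma^2}} .$$
*For a simple ReLU network with $m\ge d(d+3)/2$ and no zero column in $W$, this gives*
$$\mathbb E\,d_{1/2}(p^*,p_{\hat v})\le2R+\sqrt{\frac{2d(d+3)R}{n}}+\frac{0.11\,\|W\|_F}{\sigma\sqrt n}.$$

In the scaling of [1], $W_{ij}\sim N(0,1/m)$, so $\mathbb E\|W\|_F^2=d$ for every width. Without the norm constraint, wide networks attain the order $\sqrt R$.

**Theorem 7.** *Fix $d\ge2$, let $f^*=0$, and let $\epsilon_n$ be as in Theorem 4. Let $W$ consist of the first $m$ terms of an i.i.d. sequence of standard Gaussian columns, with any positive scaling. For almost every such sequence, there are widths $m_n$ and two-stage codes on $\mathbb R^{m_n}$ with $L(0)=n\epsilon_n$ for which (M) satisfies*
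$$\mathbb E\,\ell_2(\Delta(x))\ge(2-o(1))\sqrt{\frac{d}{d+2}}\,\sqrt{\epsilon_n}.$$

### B. Proof of Theorem 6

Let $\mathbf X$ be the $n\times m$ design matrix, and let $e_1,\dots,e_m$ be orthonormal column eigenvectors of $J$ for $\mu_1,\dots,\mu_m$. Let $\Pi$ project onto the span of $\mathbf Xe_1,\dots,\mathbf Xe_D$. Lemma 3 bounds $\mathbb E\langle\xi,\Pi\boldsymbol\Delta\rangle$.

In $\langle\xi,(I-\Pi)\boldsymbol\Delta\rangle$, the contribution of $f^*$ has mean zero. Since $\|\hat v\|\le1$,
$$\sigma\,\mathbb E\langle\xi,(I-\Pi)\boldsymbol\Delta\rangle\le\mathbb E\|\xi^T(I-\Pi)\mathbf X\|\le\Bigl(\sum_{i>D}\mathbb E\|\mathbf Xe_i\|^2\Bigr)^{1/2}=\Bigl(n\sum_{i>D}\mu_i\Bigr)^{1/2}.$$
Substitution into the first inequality of (6) proves the first claim.

For ReLU features, we use the decomposition of [23], in the form of [1, Theorem 3 and Corollary 1]. It states that $J=J_0+J_1$ with both matrices positive semidefinite, $\mathrm{rank}\,J_0\le d(d+3)/2$, and
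$$(J_1)_{ii}=\frac{\|W^{(i)}\|^2}{2\pi}\sum_{k\ge1}\binom{2k}k\frac{4^{-k}}{(2k+1)(2k+2)},$$
where $W^{(i)}$ is the $i$-th column of $W$. The series equals $\int_0^1(\arcsin s-s)\,ds=(\pi-3)/2$. For $D=d(d+3)/2$, taking the trace of $J$ on the kernel of $J_0$ gives
$$\sum_{i>D}\mu_i\le\mathrm{tr}(J_1)=\frac{\pi-3}{4\pi}\|W\|_F^2\le(0.11)^2\|W\|_F^2 .\qquad∎$$

### C. Proof of Theorem 7

Put $b(x)=\|x\|/\sqrt d$, so that $\mathbb Eb^2=1$ and $\mathbb Eb^4=1+2/d$. The line spanned by $x$ is independent of $b(x)$ and has a non-atomic distribution. We can therefore choose the signs in Lemma 4 as even functions of $x/\|x\|$.

Repeat part 1) of the proof of Theorem 4 with the decoys $\sigma abs_k$ and
$$a^4=4(1-\eta_n)\epsilon_n\frac d{d+2}.$$
The weight of the truth is again negligible. Each decoy has loss $\mathbb E\,\ell_2(ab)=(1-o(1))a^2$, by dominated convergence.

It remains to replace the decoys by networks. The directions of the columns are almost surely dense in the sphere. The closed span of the features in $L^2(P_X)$ thus contains $|x\cdot w|=\varphi(x\cdot w)+\varphi(-x\cdot w)$ for every $w$. An even square-integrable function on the sphere that is orthogonal to all the functions $\theta\mapsto|\theta\cdot w|$ vanishes; this is the injectivity of the cosine transform [24, Section 3.4]. Hence the closed span contains every decoy.

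For fixed $n$ there are finitely many decoys. As their $L^2$ approximation errors tend to zero, their losses converge and their log-weights converge in probability. Sufficiently accurate approximations, with a sufficiently large $m_n$, therefore preserve the conclusion. ∎

### D. Remarks on our Risk Bounds

The code of [1] has constant length, so $\alpha$ does not affect which codeword is selected. The factor matters once lengths vary, as they do when the data choose the number of encoded directions, the width or the depth. Theorem 3 covers all such codes, for any architecture and with all layers trained. Its parts 1) and 4) also cover global minimizers under weight decay, whenever $\mathbb E|\Gamma|<\infty$.

Our lower bounds use codes designed for the purpose, with exponentially or infinitely many hypotheses. They show what can be inferred from the redundancy alone, and a particular code may do better. We do not claim that the constant 110 or the bound of Theorem 6 is optimal.

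### E. Analysis of Model Misspecification

None of the upper bounds requires $f^*$ to belong to the model, since the approximation error is part of $R$. The noise variance plays a different role. Suppose that its true value is $\sigma_*^2$, while the code uses $\sigma^2$.

If $\sigma_*<\sigma$, then (M) coincides with Barron and Cover's estimator for the correct variance and $\alpha=\sigma^2/\sigma_*^2>1$.

If $\sigma_*>\sigma$, take $f^*=0$ and $\rho=N(0,\sigma_*^2-\sigma^2)$ in the construction of Section II-D. Now $g_\rho$ is the true output density, so the proof of (4) gives a decoy of weight at least $n^{-5/2}$ with probability tending to one. The hypothesis $f^*$ has exponentially small weight, even with code length $\log2$. The selected function then has mean squared error $\sigma_*^2-\sigma^2$ with probability tending to one. Thus the guarantee of Theorem 3 is lost under any fixed underestimate of the noise variance.

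## Appendix A: Proof of Theorem 1

For (M), put $\pi(v)=e^{-L(v)}$, a measure of total mass at most one. Let $P_v$ be the distribution of $(x,y)$ under $P_X$ and $p_v$. Let $\mathbb P$ be the joint distribution of $(\hat v,z^n)$, and define
$$\mathbb Q(dv,dz^n)=\pi(dv)\prod_{t=1}^nP_v(dz_t).$$
For both estimators, $d\mathbb P/d\mathbb Q=p^*(y^n|x^n)/q(y^n|x^n)$ holds $\mathbb P$-almost surely. For (M) this is the definition of $q$, and for (B) it is Bayes' formula. The chain rule gives
$$nR=D_{KL}(\mathbb P\|\mathbb Q)=D_{KL}(\mathbb P_{\hat v}\|\pi)+\sum_{t=0}^{n-1}\mathbb E\,D_{KL}\bigl(\mathbb P_{z_{t+1}|\hat v,z^t}\,\|\,P_{\hat v}\bigr).$$
The first term is nonnegative.

In the $t$-th summand, average both arguments over $\hat v$ given $z^t$. The first becomes the true distribution, because $z_{t+1}$ is independent of $z^t$. The second becomes the distribution with conditional density $\bar p_t$. Joint convexity of $D_{KL}$ proves the right inequality in (3). The left one follows from convexity and $\mathbb E\,\bar p_t=\bar p_0$. ∎

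## Appendix B: Proof of Part 4) of Theorem 3

Put $\lambda=\mathbb EL(\hat v)/n$ and $\delta=\mathbb E\|\boldsymbol\Delta\|^2/n$. By (5),
$$\lambda+\delta/2\le R+2\sqrt R.\tag{7}$$

Draw an i.i.d. array of inputs $\tilde x=(x_{t,j})$, where $1\le t\le n$ and $j\in\{0,1\}$, and independent fair bits $\omega_t$. Train the estimator on the inputs $x_{t,\omega_t}$ and their outputs. The inputs $x_{t,1-\omega_t}$ are then new. Define $H_{t,j}=\Delta(x_{t,j})$ and $Y=H+\zeta$, where $\zeta$ is an independent standard Gaussian vector in $\mathbb R^{2n}$. Let $\mathcal I=I(H;Y\mid\tilde x)$ be the conditional mutual information.

*Step 1: $Y$ carries little information.* Let $q_j$ be the coding density for the inputs $x_{\cdot,j}$, in the normalized coordinates of Section III-B. By definition,
$$\phi(Y_{\cdot,j}-H_{\cdot,j})\le q_j(Y_{\cdot,j})\exp\bigl(\mathrm{pen}(\hat v)+\Gamma(x_{\cdot,j})\bigr).$$
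Each column of $\tilde x$ has the same distribution as the training inputs. Comparing the density of $Y$ given $\tilde x$ with $q_0q_1$, we obtain
$$\mathcal I\le\mathbb E\log\frac{\phi(Y-H)}{q_0(Y_{\cdot,0})\,q_1(Y_{\cdot,1})}\le2n\lambda.\tag{8}$$

*Step 2: $Y$ determines $H$ accurately.* Let $H'$ be a conditionally independent copy of $H$ given $(Y,\tilde x)$. Compare the distribution of $(\tilde x,H,Y,H')$ with the one in which $H'$ is independent of $(H,Y)$ given $\tilde x$. Their KL divergence is $\mathcal I$. Under the second distribution, the exponential of
$$\frac12\log\frac{\phi(Y-H')}{\phi(Y-H)}+\frac18\|H-H'\|^2$$
has mean one. Under the first, the logarithmic term has mean zero by symmetry. Hence (2) gives $\mathbb E\|H-H'\|^2\le8\mathcal I$. The conditional mean $\tilde H=Y-\mathbb E[\zeta\mid Y,\tilde x]$ of $H$ therefore satisfies
$$\mathbb E\|H-\tilde H\|^2=\tfrac12\mathbb E\|H-H'\|^2\le8n\lambda .$$
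Let $e_{\rm in}$ and $e_{\rm out}$ be the expected averages of $(H_{t,j}-\tilde H_{t,j})^2$ over the training entries and the new entries, respectively. Then $e_{\rm in}+e_{\rm out}\le8\lambda$.

*Step 3: $\tilde H$ behaves alike on the two halves.* Put $A_{t,j}=\min\{\tilde H_{t,j}^2,1\}$, and define its expected averages $A_{\rm in}$ and $A_{\rm out}$ in the same way. For $w,w'\in[0,1]$,
$$\tfrac12e^{(w-2w')/3}+\tfrac12e^{(w'-2w)/3}\le1,$$
because the left side is convex and the inequality holds at the four corners. The array $A$ is a function of $(Y,\tilde x)$. If $\omega$ were independent of $(Y,\tilde x)$, the exponential of $\frac13\sum_t(A_{t,1-\omega_t}-2A_{t,\omega_t})$ would thus have mean at most one. By data processing, $I(\omega;Y\mid\tilde x)\le\mathcal I$. Hence (2) and (8) give
$$A_{\rm out}\le2A_{\rm in}+6\lambda .$$

*Step 4: Conclusion.* The map $w\mapsto\min\{|w|,1\}$ is 1-Lipschitz, so Minkowski's inequality gives $\sqrt{A_{\rm in}}\le\sqrt\delta+\sqrt{e_{\rm in}}$. Using it again for the new entries,
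$$
\begin{aligned}
\sqrt{\mathbb E\min\{\Delta(x)^2,1\}}&\le\sqrt{e_{\rm out}}+\sqrt{2(\sqrt\delta+\sqrt{e_{\rm in}})^2+6\lambda}\\
&\le\sqrt{e_{\rm out}}+\sqrt{2e_{\rm in}}+\sqrt{2\delta+6\lambda}\\
&\le\sqrt{24\lambda}+\sqrt{2\delta+6\lambda}\ \le\ \sqrt{54(\lambda+\delta/2)} .
\end{aligned}
$$
By (7), the risk is at most $54(R+2\sqrt R)$. This is at most $110\sqrt R$ when $\sqrt R\le1/110$. For larger $R$, the claim holds because the loss is at most one. ∎

## References

[1] Y. Takeishi and J. Takeuchi, "Risk bounds on MDL estimators for linear regression models with application to simple ReLU neural networks," arXiv:2407.03854, 2024.

[2] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[3] P. D. Grünwald, *The Minimum Description Length Principle*. MIT Press, 2007.

[4] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, 2006.

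[5] J. Poland and M. Hutter, "Asymptotics of discrete MDL for online prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] W. D. Brinda and J. M. Klusowski, "Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties," arXiv:1712.10087.

[7] S. Chatterjee and A. R. Barron, "Information theoretic validity of penalized likelihood," arXiv:1401.6714.

[8] M. Kawakita and J. Takeuchi, "Minimum description length principle in supervised learning with application to lasso," arXiv:1607.02914.

[9] P. D. Grünwald and N. A. Mehta, "A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity," arXiv:1710.07732.

[10] L. Schwartz, "On Bayes procedures," *Z. Wahrsch. Verw. Gebiete*, vol. 4, 1965.

[11] P. Diaconis and D. A. Freedman, "Nonparametric binary regression: A Bayesian approach," *Ann. Statist.*, vol. 21, 1993.

[12] A. Barron, M. J. Schervish, and L. Wasserman, "The consistency of posterior distributions in nonparametric problems," *Ann. Statist.*, vol. 27, 1999.

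[13] S. Ghosal, J. K. Ghosh, and A. W. van der Vaart, "Convergence rates of posterior distributions," *Ann. Statist.*, vol. 28, 2000.

[14] A. Bhattacharya, D. Pati, and Y. Yang, "Bayesian fractional posteriors," *Ann. Statist.*, vol. 47, 2019.

[15] P. Grünwald and J. Langford, "Suboptimal behavior of Bayes and MDL in classification under misspecification," *Mach. Learn.*, vol. 66, 2007.

[16] X. Zhu and N. Srebro, "Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification," in *Proc. COLT*, 2025.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[18] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[19] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *Proc. COLT*, 2020.

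[20] P. Bühlmann and B. Yu, "Analyzing bagging," *Ann. Statist.*, vol. 30, 2002.

[21] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[22] A. Buja and W. Stuetzle, "Observations on bagging," *Statist. Sinica*, vol. 16, 2006.

[23] Y. Takeishi, M. Iida, and J. Takeuchi, "Approximate spectral decomposition of Fisher information matrix for simple ReLU networks," *Neural Networks*, vol. 164, 2023.

[24] H. Groemer, *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.
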